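# Banzhaf-Based Data Valuation for $k$-Nearest Neighbors Classification by a Single Matrix Product

Claude

*Autonomous unpublished manuscript*

## Abstract

The Banzhaf value scores a training point by averaging its effect on a model over all subsets of the other points. Zhang, Oettershagen, Wang and Gionis showed how to compute all $n$ values exactly for a hard-label $k$-nearest neighbor ($k$NN) classifier. Their bounds are $O(Wkn^2)$ in the weighted case, where $W$ is the largest total weight of $k$ neighbors, and $O(nk^2)$ in the unweighted case. These come from two different dynamic programs that count pivotal subsets case by case.

We derive both bounds from one identity. The $k$NN vote is the output of a counter with $O(Wk)$ states, so the distributive law writes each Banzhaf value as a product of $n$ sparse matrices. The products share their prefixes and suffixes, and all of them can be evaluated in $O(Wkn)$ time. The unweighted bound is the case $W=k$. We also shorten the proof that the problem is #P-hard.

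## 1 Introduction

Data valuation asks how much each training point contributes to a learned model. A common approach treats the points as players in a cooperative game whose payoff is the quality of the model [8]. The Banzhaf value [4, 16] of a point is the average change in payoff when it joins a subset of the other points. There are $2^{n-1}$ such subsets, so exact computation is practical only for models with suitable structure.

Zhang, Oettershagen, Wang and Gionis [18] found such structure in $k$NN classifiers. Their main result (Theorems 6 and 9 of [18]) is that

> *all $n$ hard-label $k$NN-Banzhaf values can be computed exactly in $O(Wkn^2)$ time for integer weights, and in $O(nk^2)$ time for unit weights.*

Lyu and Peng [11] later obtained $O(Lk^2n)$ time for weights in $\{1,\dots,L\}$. They state this for the Shapley value, and note that a change of coefficients covers other semivalues, a class that contains the Banzhaf value.

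Both derivations begin by asking what happens when a point is inserted into a subset. It may be too far away to vote, take a free place, or displace the $k$-th neighbor. Most of the later work goes into accounting for the displaced neighbor, as Table 1 shows.

| | Weighted [18] | Unweighted [18] | Lyu and Peng [11] | This paper |
|---|---|---|---|---|
| Separate sums for small and large subsets | yes | yes | yes | no |
| Displaced neighbor tracked | by index | by label | by index | no |
| Cases on the label of the valued point | yes | yes | no | no |
| Source of the speed-up | partial sums, binomial recurrences | forward, backward and two signed tables, partial sums | deletion from a table, two families of summed tables | prefix and suffix products |
| Time | $O(Wkn^2)$ | $O(nk^2)$ | $O(Lk^2n)$ | $O(Wkn)$ |

*Table 1: Ingredients of the proofs. For weights in $\{1,\dots,L\}$ one has $W\le kL$.*

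This accounting can be avoided. If the members of a subset are read from nearest to farthest, nobody is ever displaced: the first $k$ vote and the others are ignored. It is enough to remember how many votes have been cast and what they add up to. This gives the following results.

- We express every $k$NN-Banzhaf value by one matrix product (Lemma 2). The proof consists of multiplying out the product.
- We obtain one $O(Wkn)$ algorithm that implies both bounds of [18] (Theorems 3 and 4). No outside result is used.
- We shorten the #P-hardness reduction of [18] (Theorem 1). The algorithm does not depend on this part.

Our contribution is the proof. A running time linear in $n$ for weighted $k$NN is already in [11], and evaluation by forward and backward sweeps is classical. We do not revisit the sampling methods or the experiments of [18].

Section 2 sets up the problem and Section 3 derives the algorithm. Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains the two deferred proofs, and Appendix B contains two examples.

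## 2 Preliminaries

We recall the game studied in [18], fix the cost model, and state the hardness result.

### 2.1 Banzhaf values

A cooperative game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$. Player $i$ has Banzhaf value

$$
\beta_i=\frac1{2^{n-1}}\sum_{S\subseteq N\setminus\{i\}}\bigl[v(S\cup\{i\})-v(S)\bigr]. \tag{1}
$$

### 2.2 Banzhaf values for the $k$NN classifier

Fix a test point in a binary classification problem. Number the training points $1,\dots,n$ from nearest to farthest, breaking ties in a fixed way. Each point has a non-negative integer weight. The *signed weight* $a_j$ is the weight of point $j$ if its label agrees with the test label, and minus that weight otherwise.

Let $\operatorname{top}(S)$ consist of the $\min\{k,|S|\}$ smallest elements of $S$. The hard-label $k$NN game is

$$
v(S)=\mathbb 1\Bigl[\ \sum_{j\in\operatorname{top}(S)}a_j>0\ \Bigr]. \tag{2}
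$$

In particular, the empty set and a tied vote both have value $0$. We may assume $1\le k\le n$, since any larger $k$ gives the same game as $k=n$. For several test points, the values are averaged.

Let $W$ be the sum of the $k$ largest numbers among $|a_1|,\dots,|a_n|$. We assume $W\ge1$, as otherwise $v=0$. The only property of $W$ that we need is

$$
\Bigl|\sum_{j\in A}a_j\Bigr|\le W\qquad\text{for every }A\subseteq N\text{ with }|A|\le k. \tag{3}
$$

As in the bounds of [18] and [11], time means the number of arithmetic operations for one test point, once the training points are sorted by distance.

### 2.3 Hardness of computing the values

The following result of Zhang et al. explains why the running time is polynomial in $W$ rather than in $\log W$.

**Theorem 1.** *When $k$ is part of the input and the weights are written in binary, computing the Banzhaf value of a given point in the game (2) is #P-hard.*

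Appendix A gives a short reduction.

## 3 Efficient computation of Banzhaf values by a matrix product

We write each value as a product, evaluate all the products together, and then specialize to unit weights.

### 3.1 A product formula

A *state* $(s,w)$ records that $s$ votes have been cast with signed total $w$. The set of states is

$$
Q=\{0,\dots,k\}\times\{-W,\dots,W\}.
$$

Point $j$ acts on $Q$ by casting its vote if there is room:

$$
\tau_j(s,w)=
\begin{cases}
(s+1,\;w+a_j)&\text{if this pair lies in }Q,\\
(s,w)&\text{otherwise.}
\end{cases}
$$

Let $T_j$ be the $Q\times Q$ matrix whose row $q$ has a $1$ in column $\tau_j(q)$ and zeros elsewhere, and let $I$ be the identity matrix. Let $e$ be the indicator row vector of the state $(0,0)$. Let $u$ be the indicator column vector of the states with $w>0$.

**Lemma 2.** *For every $i\in N$,*

$$
2^{n-1}\beta_i=e\,(I+T_1)\cdots(I+T_{i-1})\,(T_i-I)\,(I+T_{i+1})\cdots(I+T_n)\,u. \tag{4}
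$$

See Appendix A for the proof. Each factor $I+T_j$ offers the two choices of leaving point $j$ out or putting it in. The factor $T_i-I$ takes the difference between these choices for point $i$.

### 3.2 A two-sweep dynamic program

The $n$ products in (4) share their prefixes and suffixes. Define row vectors $f_i$ and column vectors $b_i$ by

$$
f_0=e,\quad f_i=f_{i-1}(I+T_i),\qquad\qquad b_{n+1}=u,\quad b_i=(I+T_i)\,b_{i+1}.
$$

Lemma 2 then reads

$$
2^{n-1}\beta_i=f_{i-1}(T_i-I)\,b_{i+1}=\sum_{q\in Q}f_{i-1}(q)\,\bigl[b_{i+1}(\tau_i(q))-b_{i+1}(q)\bigr]. \tag{5}
$$

Algorithm 1 evaluates these formulas entry by entry, without storing any matrix.

**Algorithm 1: All $k$NN-Banzhaf values**

```
Input: signed weights a_1, ..., a_n in order of distance; k; W

b[n+1] ← u
for i = n down to 1:
    for q in Q:  b[i](q) ← b[i+1](q) + b[i+1](τ_i(q))

f[0] ← e
for i = 1 to n:
    f[i] ← a copy of f[i-1]
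    for q in Q:  add f[i-1](q) to f[i](τ_i(q))
    output β_i as given by (5)
```

Each of the $2n$ rounds performs a constant number of operations per state, and there are $(k+1)(2W+1)=O(Wk)$ states. This proves the weighted bound of [18], with a factor of $n$ to spare.

**Theorem 3 (Weighted $k$NN).** *Algorithm 1 computes the exact Banzhaf values of all $n$ training points in $O(Wkn)$ time, and hence in $O(Wkn^2)$ time.*

The algorithm stores $O(Wkn)$ integers. The entries of $f_i$ are non-negative and sum to $2^i$, and those of $b_{i+1}$ lie between $0$ and $2^{n-i}$. The counts therefore have $O(n)$ bits, like those in [18].

### 3.3 The same algorithm for the unweighted classifier

For unit weights every $a_j$ is $\pm1$, so $W=k$. Substituting this into Theorem 3 gives the second bound of [18].

**Theorem 4 (Unweighted $k$NN).** *For unit weights, Algorithm 1 computes the exact Banzhaf values of all $n$ training points in $O(nk^2)$ time.*

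**Remark.** The argument applies to any integers $a_j$ satisfying (3). They may be zero, and their magnitudes need not decrease with distance. For $C$ classes, Zhang et al. define the payoff as an average of $C-1$ games of the form (2), each with some weights set to zero. Since (1) is linear in $v$, Theorem 3 gives these values in $O(CWkn)$ time.

## 4 Related work

*Data valuation.* Ghorbani and Zou [8] proposed valuing training points by their Shapley values. Wang and Jia [16] advocated the Banzhaf value for its robustness to noisy payoffs.

*Game-theoretic values for $k$NN.* Jia et al. [9] computed Shapley values for the unweighted soft-label classifier. Bax [5] gave closed forms for the Shapley values of an unweighted majority vote with odd $k$, and Wang, Mittal and Jia [17] treated weighted hard labels. Karlaš et al. [10] used decision diagrams for counting problems that arise in $k$NN-Shapley computation once the boundary neighbors are fixed.

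The closest works are Zhang et al. [18], whose results we reprove, and Lyu and Peng [11]. Tables indexed by a size and a total weight occur in [11, 17, 18]. The unweighted algorithm of [18] already combines forward and backward tables. Its backward tables count subsets of the farther points, which must then be matched with subsets of the nearer points according to size, weight and displaced label. Our entry $b_i(q)$ instead counts the subsets of $\{i,\dots,n\}$ that lead from state $q$ to a win, so the combination is the inner product (5). The method of [11] needs less memory than ours, and it also covers Shapley values and regression.

*Cooperative games and automata.* The general technique is not ours. Equation (4) is an instance of Owen's description of the Banzhaf value as a partial derivative of the multilinear extension [13]. The two sweeps are the forward-backward procedure for hidden Markov models [14], and Uno [15] used such sweeps for weighted majority games. Power indices and related scores have been computed from decision diagrams [1, 6], tensor trains [3] and weighted automata [12]. Abramovich et al. [2] obtain all Banzhaf values at once by back-propagation through a decomposition tree. What we add is the observation that the whole $k$NN game, including its top-$k$ rule, fits this pattern with $O(Wk)$ states, which makes the analysis of pivotal subsets unnecessary.

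## 5 Conclusion

Reading the training points in order of distance turns the $k$NN vote into a small counter. The weighted and unweighted bounds of Zhang et al. then follow together, from the distributive law and from sharing prefixes and suffixes. The same proof applies to any payoff that can be evaluated in one pass over the points with few states.

## Appendix A: Proofs

**Proof of Theorem 1.** We reduce from #Knapsack: given positive integers $c_1,\dots,c_m,t$ in binary, count the sets $S\subseteq\{1,\dots,m\}$ with $c(S):=\sum_{j\in S}c_j\le t$. This is a classical #P-hard problem (see, e.g., [7]).

Take $k=n=m+1$ and signed weights $(a_1,\dots,a_n)=(c_1,\dots,c_m,-t)$. To realize them, use inverse-distance weights, place point $j$ at distance $1/|a_j|$ from the test point, and give only point $n$ the wrong label. Since $k=n$, every member of a subset votes, so the numbering of the points is immaterial. For $S\subseteq\{1,\dots,m\}$,

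$$
v(S)-v(S\cup\{n\})=\mathbb 1[c(S)>0]-\mathbb 1[c(S)>t]=\mathbb 1[\,0<c(S)\le t\,].
$$

Only the empty set has $c(S)=0$. Summing over $S$ shows that the number of knapsack solutions is $1-2^m\beta_n$. ∎

The choice $k=n$ and the single negative point come from [18]. That proof values one of the positive points. Valuing the negative point instead gives the count directly.

**Proof of Lemma 2.** For $S\subseteq N$, let $T_S$ be the product of the matrices $T_j$ with $j\in S$, in increasing order of $j$, and let $T_\emptyset=I$.

Start at $(0,0)$ and apply the maps $\tau_j$, $j\in S$, in that order. By (3), each of the first $\min\{k,|S|\}$ points casts its vote. Any further point finds $s=k$ and changes nothing. The final state therefore has second coordinate $\sum_{j\in\operatorname{top}(S)}a_j$. Its indicator vector is $e\,T_S$, so (2) gives

$$
v(S)=e\,T_S\,u.
$$

By the distributive law, keeping the factors in order,

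$$
(I+T_1)\cdots(I+T_{i-1})\,(T_i-I)\,(I+T_{i+1})\cdots(I+T_n)=\sum_{S\subseteq N\setminus\{i\}}\bigl(T_{S\cup\{i\}}-T_S\bigr).
$$

Multiply by $e$ on the left and by $u$ on the right. By (1), the right side becomes $2^{n-1}\beta_i$. ∎

## Appendix B: Examples

We apply (5) to the two examples of [18], both with $n=4$ and $k=2$.

**Example B1 (weighted).** Let $a=(3,-2,1,-1)$ and $i=2$. The vector $f_1$ equals $1$ at $(0,0)$ and $(1,3)$, and $0$ elsewhere. The map $\tau_2$ sends these states to $(1,-2)$ and $(2,1)$. Counting the subsets of $\{3,4\}$ that lead to a win gives

$$
b_3(0,0)=1,\qquad b_3(1,-2)=0,\qquad b_3(1,3)=b_3(2,1)=4.
$$

Hence $8\beta_2=(0-1)+(4-4)$, so $\beta_2=-1/8$, in agreement with [18].

**Example B2 (unweighted).** Let $a=(1,-1,1,-1)$ and $i=3$. The vector $f_2$ equals $1$ at $(0,0)$, $(1,1)$, $(1,-1)$ and $(2,0)$, and $0$ elsewhere. The map $\tau_3$ sends these states to $(1,1)$, $(2,2)$, $(2,0)$ and $(2,0)$. Among all these states, $b_4$ is non-zero only at $(1,1)$ and $(2,2)$, where it equals $1$ and $2$. Hence $8\beta_3=(1-0)+(2-1)+0+0$, so $\beta_3=1/4$, again in agreement with [18].
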